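\documentclass[11pt,a4paper]{article}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{enumitem}
\usepackage{hyperref}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\cO}{\mathcal{O}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Sweep}{\textnormal{\textsc{Sweep}}}

\title{Inverse optimization under the weighted $\ell_\infty$-norm:\\
linearly many oracle calls and a nearly matching lower bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
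An inverse optimization problem asks for the smallest change of a linear cost function that makes a prescribed solution optimal. We study the weighted $\ell_\infty$-norm version with lower and upper bounds, where the underlying problem on $n$ elements is accessed through an optimization oracle. B\'erczi, Mendoza-Cadena and Varga solved it with a pseudo-polynomial number of oracle calls, and the accelerated Newton--Dinkelbach method of Dadush, Koh, Natura and V\'egh can be adapted to use $O(n\log n)$ calls.

For arbitrary weights and bounds, we give a strongly polynomial Las Vegas algorithm that makes $O(n)$ calls, both in expectation and with high probability. A deterministic variant makes $O(n\log n/\log\log n)$ calls. We also prove that every randomized algorithm needs $\Omega(n/\log n)$ calls, even for unit weights and no bounds, whatever cost functions it submits to the oracle. This determines the oracle complexity of the problem up to a factor of $O(\log n)$.
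\end{abstract}

\section{Introduction}

Inverse optimization starts from a decision that has been observed or prescribed, and looks for costs that justify it. Usually an estimate of the costs is at hand, and one wishes to correct it as little as possible. The weighted $\ell_\infty$-norm is a natural measure of the correction when the estimates differ in reliability and none of them should move far. For background, see the survey~\cite{Heuberger}.

A method meant to work for every combinatorial problem can only use a solver for that problem as a black box. Running the solver is typically the expensive step, so we ask how many runs are needed. We show that the answer is essentially linear in the size of the ground set.

\paragraph*{Previous work.}
Ahuja and Orlin~\cite{AO} showed that polynomial solvability carries over from a linear optimization problem to its $\ell_\infty$ inverse. Zhang and Liu~\cite{ZL} treated a general model without bounds by Newton's method. Wang, Yang and Zhang~\cite{WYZ} gave a strongly polynomial Newton-type algorithm for a related class of inverse dominant problems with weights and bounds. The model considered here is that of B\'erczi, Mendoza-Cadena and Varga~\cite{BMV}. Their main theorem gives an algorithm with $O(n\cdot\|w\|_{-1})$ oracle calls, where $\|w\|_{-1}=\sum_s 1/w(s)$ and the weights are scaled so that every $1/w(s)$ is an integer. This bound is pseudo-polynomial in general, and is $O(n^2)$ for unit weights.

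The problem is closely tied to linear fractional combinatorial optimization, that is, to maximizing a ratio $a(X)/b(X)$ over a set family. Radzik~\cite{Radzik} bounded the number of iterations of the Newton--Dinkelbach method~\cite{Dinkelbach} for this task by $O(n^2\log^2 n)$, and the bound was lowered to $O(n^2\log n)$ in~\cite{WYZ}. Dadush, Koh, Natura and V\'egh~\cite{DKNV} added a look-ahead step and obtained $O(n\log n)$. After a routine binary search over the bounds (Lemma~\ref{lem:reduction}), their theorem solves the inverse problem with $O(n\log n)$ calls. To our knowledge, this is the best bound in terms of $n$ that earlier work yields for a polynomial-time algorithm, so it is our benchmark.

Wang, Chen and Xia~\cite{WCX} recently determined the optimal convergence rate for finding the root of a concave function whose slopes lie in a bounded range. Their lower bound concerns continuous instances and algorithms that only choose the value of a scalar parameter. We are not aware of an earlier lower bound for the inverse problem that allows arbitrary cost functions as queries.

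\paragraph*{Problem definitions.}
Let $S$ be a ground set of size $n$; we assume $n\ge16$. We write $[k]=\{1,\dots,k\}$, and $q(X)=\sum_{s\in X}q(s)$ for $q\in\R^S$ and $X\subseteq S$. The symbol $\log$ denotes the binary logarithm.

An instance $(S,\cF,F^*,c,\ell,u,\|\cdot\|_{\infty,w})$ consists of a family $\cF\subseteq2^S$, a member $F^*\in\cF$, costs $c\in\R^S$, positive weights $w\in\R^S$, and bounds $\ell\le u$, where $\ell(s)=-\infty$ and $u(s)=+\infty$ are allowed. A \emph{deviation vector} $p\in\R^S$ is \emph{feasible} if
\begin{enumerate}[label=(\alph*)]\itemsep0em
\item $(c-p)(F^*)\le(c-p)(F)$ for every $F\in\cF$, and
\item $\ell\le p\le u$.
\end{enumerate}
It is \emph{optimal} if, subject to these conditions, its norm $\|p\|_{\infty,w}=\max_s w(s)|p(s)|$ is minimum. To \emph{solve} the instance is to return an optimal vector or to report correctly that no feasible one exists.

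All data except $\cF$ are given explicitly. The family is accessed through an oracle $\cO$ which, given any $c'\in\R^S$, returns a member of $\cF$ of minimum $c'$-cost. Algorithms must be correct however the oracle breaks ties. When we speak of strongly polynomial time, a call counts as one step.

\paragraph*{Our results.}
Our main algorithm solves every instance in strongly polynomial time with $O(n)$ calls in expectation (Theorem~\ref{thm:main}). It never errs, and it exceeds a linear number of calls with probability at most $\exp(-n^{1/6})$. Without randomization we obtain $O(n\log n/\log\log n)$ calls in general, and $O(n)$ calls if the largest ratio of two weights is at most $2^{n^{1-\gamma}}$ for a fixed $\gamma\in(0,1)$ (Theorem~\ref{thm:det}). The same algorithms improve the bound of~\cite{DKNV} for fractional problems whose denominator has nonnegative coefficients (Corollary~\ref{cor:frac}). For $k$ cost functions, $O(k+n\log(k+1))$ expected calls suffice (Corollary~\ref{cor:multi}), compared with $O(k\cdot n\cdot\|w\|_{-1})$ in~\cite{BMV}.

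In the other direction, we prove that $\Omega(n/\log n)$ calls are necessary, even for randomized algorithms with unlimited computing time (Theorem~\ref{thm:lower}).

The upper bounds rest on the following observation. A Newton step that hardly changes the slope gains a polynomial factor in accuracy, and there is room for only $O(n)$ such gains. It therefore suffices to keep the slopes within few orders of magnitude, which we do as follows.
\begin{enumerate}[label=\textbf{Step~\arabic*.},leftmargin=*]\itemsep0em
\item Remove the bounds by binary search, obtaining a ratio problem.
\item Classify the solutions by the largest term of their denominator. Run look-ahead Newton steps on about $\sqrt n$ random classes, from large denominators to small ones.
\item Continue on the whole family. In expectation, at most $\sqrt n$ classes are still relevant.
\end{enumerate}
The look-ahead step and the potential used in the analysis come from~\cite{DKNV}. Fast convergence under slowly changing slopes is a known feature of Newton's method~\cite{Radzik,WCX}, and the sampling is in the spirit of Clarkson~\cite{Clarkson} and Chan~\cite{Chan}. What we add is the decomposition into classes and an analysis in which all classes share one budget of $O(n)$ fast steps.

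Section~\ref{sec:upper} contains the algorithms and Section~\ref{sec:lower} the lower bound. Section~\ref{sec:conc} lists what remains open.

\section{Weighted \texorpdfstring{$\ell_\infty$}{L-infinity}-norm objective}
\label{sec:upper}

Section~\ref{sec:special} recalls that a one-parameter family of deviation vectors suffices. Section~\ref{sec:feas} decides feasibility and passes to a ratio problem, which is solved in Section~\ref{sec:alg}. Several cost functions are treated in Section~\ref{sec:multi}.

\subsection{Optimal deviation vectors}
\label{sec:special}

For $s\in F^*$, put $\chi(s)=1$ and $\beta(s)=w(s)u(s)$. For $s\notin F^*$, put $\chi(s)=-1$ and $\beta(s)=-w(s)\ell(s)$. For all $p\in\R^S$ and $F\in\cF$,
\begin{equation}\label{eq:excess}
(c-p)(F^*)-(c-p)(F)=\sum_{s\in F\triangle F^*}\chi(s)\big(c(s)-p(s)\big).
\end{equation}
Let $d_0=\max\{0,\ \max_s w(s)\ell(s),\ \max_s(-w(s)u(s))\}$, and for $\delta\ge d_0$ define
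\[
p_\delta(s)=\chi(s)\cdot\frac{\min\{\delta,\beta(s)\}}{w(s)}.
\]
The next statement is essentially Lemmas~6 and~7 of~\cite{BMV}.

\begin{lemma}\label{lem:special}
Every feasible deviation vector has norm at least $d_0$. For $\delta\ge d_0$, the vector $p_\delta$ lies within the bounds and has norm at most $\delta$. It is feasible if and only if some feasible deviation vector has norm at most $\delta$.
\end{lemma}
\begin{proof}
A vector $p$ lies within the bounds and has norm at most $\delta$ exactly when $p(s)\in[\ell(s),u(s)]\cap[-\delta/w(s),\delta/w(s)]$ for all $s$. These intervals are all nonempty if and only if $\delta\ge d_0$. In that case $p_\delta(s)$ is the right endpoint for $s\in F^*$ and the left endpoint otherwise. Among such vectors, $p_\delta$ therefore minimizes~\eqref{eq:excess} for all $F$ simultaneously.
\end{proof}

In particular, the feasibility of $p_\delta$ is monotone in $\delta$ and can be tested with one call.

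\subsection{Characterizing feasibility}
\label{sec:feas}

Let $\cX=\{F\triangle F^*\mid F\in\cF\}$. As $q(F\triangle F^*)=q(F^*)-\sum_{s\in F}\chi(s)q(s)$, one call maximizes any $q\in\R^S$ over $\cX$. The same holds when some elements are fixed.

\begin{lemma}\label{lem:face}
Let $I,J\subseteq S$ be disjoint and let $q\in\R^S$. One call suffices to maximize $q$ over $\{X\in\cX\mid I\subseteq X\subseteq S\setminus J\}$ or to find that this family is empty.
\end{lemma}
\begin{proof}
Add $1+\|q\|_1$ to $q$ on $I$, subtract it on $J$, and maximize over $\cX$. The $q$-values of two sets differ by at most $\|q\|_1$, so every member of the subfamily now beats every other member of $\cX$. Within the subfamily the order is unchanged.
\end{proof}

A \emph{ratio problem} is given by $\cX$ and vectors $a,b\in\R^S$ with $b\ge0$, such that some $X\in\cX$ has $b(X)>0$ and no $X\in\cX$ has $b(X)=0<a(X)$. The task is to compute
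\[
\lambda^*=\max\{r(X)\mid X\in\cX,\ b(X)>0\},\qquad\text{where } r(X)=a(X)/b(X).
\]

\begin{lemma}\label{lem:reduction}
With $O(\log n)$ calls and $O(n\log n)$ arithmetic operations, one can either solve the instance, or find a number $\delta_0\ge d_0$ and a ratio problem such that $b(s)\in\{0,1/w(s)\}$ for all $s$, $\lambda^*>0$, and $p_{\delta_0+\lambda^*}$ is optimal.
\end{lemma}
\begin{proof}
If $p_{d_0}$ is feasible, it is optimal. Otherwise, use binary search to find the largest $\delta_0$ in $\{d_0\}\cup\{\beta(s)\mid d_0<\beta(s)<\infty\}$ for which $p_{\delta_0}$ is not feasible. Let $\delta_1$ be the next number of this set, or $\infty$ if there is none. Put $a(s)=\chi(s)(c(s)-p_{\delta_0}(s))$. Put $b(s)=1/w(s)$ if $\beta(s)>\delta_0$, and $b(s)=0$ otherwise. No $\beta(s)$ lies strictly between $\delta_0$ and $\delta_1$. Hence, by~\eqref{eq:excess}, for every real $\lambda$ with $0\le\lambda\le\delta_1-\delta_0$,
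\begin{equation}\label{eq:param}
p_{\delta_0+\lambda}\text{ is feasible}\iff(a-\lambda b)(X)\le0\text{ for all }X\in\cX.
\end{equation}

By Lemma~\ref{lem:face}, one call decides whether some $X\in\cX$ has $b(X)=0<a(X)$. If so, the right-hand side of~\eqref{eq:param} fails for every $\lambda$. Then $\delta_1=\infty$, and the instance is infeasible by Lemma~\ref{lem:special}.

Suppose there is no such set. As $p_{\delta_0}$ is not feasible, some $X\in\cX$ has $a(X)>0$, so we have a ratio problem with $\lambda^*>0$. If $\delta_1$ is finite, then $p_{\delta_1}$ is feasible, which gives $\lambda^*\le\delta_1-\delta_0$. In either case $\delta_0+\lambda^*$ is the least $\delta$ for which $p_\delta$ is feasible, and Lemma~\ref{lem:special} finishes the proof.
\end{proof}

\subsection{Algorithm}
\label{sec:alg}

Fix a ratio problem. Binary search over the ratios of all subsets of $S$ would find $\lambda^*$ with $O(n)$ calls, but would take exponential time. We reach the same number of calls in strongly polynomial time.

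Call $X\in\cX$ \emph{violated at $\lambda$} if $(a-\lambda b)(X)>0$, or equivalently if $b(X)>0$ and $r(X)>\lambda$. Our subroutine, Algorithm~\ref{alg:sweep}, takes its Newton steps inside given subfamilies, but looks ahead in the whole of $\cX$. This prevents it from converging at length to the optimum of a subfamily that is far from $\lambda^*$.

\begin{algorithm}[ht]
\caption{$\Sweep(\cY_1,\dots,\cY_m;\lambda)$}\label{alg:sweep}
\DontPrintSemicolon
\KwIn{Subfamilies $\cY_1,\dots,\cY_m\subseteq\cX$ as in Lemma~\ref{lem:face}, and a number $\lambda\le\lambda^*$.}
\KwOut{A number $\lambda\le\lambda^*$ at which no member of $\cY_1\cup\dots\cup\cY_m$ is violated.}
\For{$j=1,\dots,m$}{
 \While{$\cY_j\ne\emptyset$ and a maximizer $X$ of $a-\lambda b$ over $\cY_j$ is violated at $\lambda$}{
  $\mu\gets2r(X)-\lambda$\;
  $Y\gets$ a maximizer of $a-\mu b$ over $\cX$\;
  \leIf{$Y$ is violated at $\mu$}{$\lambda\gets r(Y)$}{$\lambda\gets r(X)$}
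 }
}
\Return{$\lambda$}\;
\end{algorithm}

An \emph{iteration} is one execution of the body of the while loop, and the iterations with the same $j$ form a \emph{phase}. Each iteration strictly increases $\lambda$ to the ratio of a member of $\cX$. So the procedure stops, and its output is as stated. If there are $T$ iterations in total, it makes $m+2T$ calls.

Let $\lambda_i$ be the value of $\lambda$ at the start of iteration $i$, let $X_i$ be the set $X$ of that iteration, and put
\[
g_i=b(X_i),\qquad \Delta_i=r(X_i)-\lambda_i,\qquad e_i=\lambda^*-\lambda_i .
\]
Then $g_i>0$ and $0<\Delta_i\le e_i$, and the gaps $e_i$ decrease. The \emph{scale} of a positive number $g$ is $\lfloor\log g\rfloor$. Count the distinct scales of the numbers $g_i$ within each phase, and let $\sigma$ be the sum of these counts. The next three lemmas bound $T$ in terms of $\sigma$.

\begin{lemma}\label{lem:step}
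Let iterations $i$ and $i+1$ belong to the same phase. Then $g_i>g_{i+1}$. If moreover $g_i\le(1+\frac1{2\rho})g_{i+1}$ for some $\rho\ge2$, then
\[
\lambda_{i+1}=r(X_i),\qquad e_i\le2\Delta_i,\qquad\Delta_{i+1}\le\frac{\Delta_i}{2\rho}.
\]
\end{lemma}
\begin{proof}
By the choice of $X_i$,
\[
g_i\Delta_i=(a-\lambda_ib)(X_i)\ge(a-\lambda_ib)(X_{i+1})=g_{i+1}(\lambda_{i+1}-\lambda_i+\Delta_{i+1}).
\]
Since $\lambda_{i+1}-\lambda_i\ge\Delta_i$, we get $g_i>g_{i+1}$. Under the additional assumption,
\begin{equation}\label{eq:flat}
\lambda_{i+1}-\lambda_i+\Delta_{i+1}\le\Big(1+\frac1{2\rho}\Big)\Delta_i<2\Delta_i .
\end{equation}
If $Y$ had been violated at $\mu=\lambda_i+2\Delta_i$, then $\lambda_{i+1}>\mu$, contrary to~\eqref{eq:flat}. Hence $\lambda^*\le\mu$ and $\lambda_{i+1}=r(X_i)=\lambda_i+\Delta_i$. Substituting into~\eqref{eq:flat} gives the last inequality.
\end{proof}

A lemma of Goemans, reported in~\cite{Radzik}, says that a sequence of positive subset sums that halves at each step has length $O(n\log n)$. We need the following variant for faster decay.

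\begin{lemma}\label{lem:chain}
Let $v\in\R^S$ and $Z_1,\dots,Z_t\subseteq S$ satisfy $0<v(Z_{i+1})\le v(Z_i)/n$ for all $i<t$. Then $t<4n$.
\end{lemma}
\begin{proof}
Otherwise we may assume $t=4n$. Since $(n-1)\sum_{i'>i}v(Z_{i'})<v(Z_i)$ for every $i$, the $n^t$ sums $\sum_i y_iv(Z_i)$ with $y\in\{0,\dots,n-1\}^t$ are distinct. Each is the inner product of $v$ with an integer vector whose entries lie in $[0,t(n-1)]$. Thus $n^{4n}\le(4n^2)^n$, which is false for $n>2$.
\end{proof}

\begin{lemma}\label{lem:count}
Suppose that $g_{i'}\le ng_i$ whenever $i<i'$. Then, for every real $\rho\in[2,n]$,
\[
T\le2\sigma(2\rho+1)+12n\,\frac{\log n}{\log\rho}.
\]
\end{lemma}
\begin{proof}
Call iteration $i$ \emph{flat} if it is not the last of its phase and $g_i\le(1+\frac1{2\rho})g_{i+1}$, and call it \emph{steep} otherwise. If $i<i'$ are steep iterations of one phase, then $g_i>(1+\frac1{2\rho})g_{i'}$ by Lemma~\ref{lem:step}. By Bernoulli's inequality, a phase has at most $2\rho+1$ steep iterations whose values $g_i$ have a given scale. So at most $\sigma(2\rho+1)$ iterations are steep.

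Call $i$ \emph{fast} if both $i$ and $i+1$ are flat. Any other iteration is steep or directly precedes a steep one, so it remains to count the fast iterations. Let $v=\lambda^*b-a$. For fast $i$, Lemma~\ref{lem:step}, applied to $i$ and to $i+1$, gives
\[
e_{i+1}\le2\Delta_{i+1}\le\frac{\Delta_i}{\rho}\le\frac{e_i}{\rho}
\qquad\text{and}\qquad
v(X_i)=g_i\big(\lambda^*-r(X_i)\big)=g_ie_{i+1}>0 .
\]
Let $\kappa=\lceil2\log n/\log\rho\rceil$. If $i$ is fast and $i'$ is the $\kappa$th fast iteration after it, then
\[
v(X_{i'})=g_{i'}e_{i'+1}\le ng_i\cdot\rho^{-\kappa}e_{i+1}\le v(X_i)/n .
\]
Applying Lemma~\ref{lem:chain} to every $\kappa$th fast iteration shows that there are fewer than $4n\kappa\le12n\log n/\log\rho$ fast iterations.
\end{proof}

We now arrange for $\sigma$ to be small. List the elements with $b(s)>0$ as $s_1,\dots,s_{n'}$, where $b(s_1)\le\dots\le b(s_{n'})$, and define the \emph{classes}
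\[
\cX_j=\{X\in\cX\mid s_j\in X\text{ and }s_{j+1},\dots,s_{n'}\notin X\},\qquad j\in[n'].
\]
They have the form required by Lemma~\ref{lem:face}, and every $X\in\cX$ with $b(X)>0$ lies in exactly one of them. Moreover,
\begin{equation}\label{eq:class}
b(s_j)\le b(X)\le n\,b(s_j)\qquad\text{for all }X\in\cX_j,
\end{equation}
so the denominators in one class have at most $2+\log n$ scales. The complete method is Algorithm~\ref{alg:main}.

\begin{algorithm}[ht]
\caption{Weighted $\ell_\infty$ inverse optimization by sampling classes}\label{alg:main}
\DontPrintSemicolon
\KwIn{An instance $(S,\cF,F^*,c,\ell,u,\|\cdot\|_{\infty,w})$, with $\cF$ given by $\cO$.}
\KwOut{An optimal deviation vector, or \texttt{Infeasible} if there is none.}
Apply Lemma~\ref{lem:reduction}; if it solves the instance, return its answer\;
Draw $\lceil\sqrt n\rceil$ independent uniform indices from $[n']$, and let $j_1>\dots>j_m$ be the distinct values drawn\;
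$\lambda'\gets\Sweep(\cX_{j_1},\dots,\cX_{j_m};0)$\;
$\lambda''\gets\Sweep(\cX;\lambda')$\;
\Return{$p_{\delta_0+\lambda''}$}\;
\end{algorithm}

\begin{thm}\label{thm:main}
Algorithm~\ref{alg:main} solves every instance $(S,\cF,F^*,c,\ell,u,\|\cdot\|_{\infty,w})$ in strongly polynomial time. It makes $O(n)$ calls to $\cO$ in expectation, and also with probability at least $1-\exp(-n^{1/6})$. The implied constants are absolute.
\end{thm}
\begin{proof}
\emph{Time complexity.} Both sweeps satisfy the hypothesis of Lemma~\ref{lem:count}. For the first, this follows from~\eqref{eq:class} and the decreasing order of the classes. For the second, it follows from Lemma~\ref{lem:step}.

In the first sweep, $\sigma\le\lceil\sqrt n\rceil(2+\log n)$. Let $V$ be the number of classes having a member violated at $\lambda'$. Every set $X_i$ of the second sweep lies in such a class, so there $\sigma\le V(2+\log n)$. By Lemma~\ref{lem:count} with $\rho=n^{1/4}$, the total number of calls is
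\begin{equation}\label{eq:total}
O\big(n+(\sqrt n+V)\,n^{1/4}\log n\big).
\end{equation}
Fix a ranking of the classes by non-increasing maximum ratio, with the empty classes last. The classes counted by $V$ form an initial segment of this ranking, and none of them was drawn. Hence, for $t\in[n']$,
\[
\Pr[V\ge t]\le(1-t/n')^{\lceil\sqrt n\rceil}\le\exp(-t/\sqrt n).
\]
This gives $\Ex V\le\sqrt n$ and $\Pr[V\ge n^{2/3}]\le\exp(-n^{1/6})$. Both bounds on the number of calls now follow from~\eqref{eq:total}.

As $V\le n$, the number of calls is always polynomial. Apart from sorting and sampling, each call is accompanied by $O(n)$ arithmetic operations. Every value of $\lambda$ is $0$ or the ratio of a set, so for rational input all numbers have polynomial size.

\medskip\noindent\emph{Correctness.} The first sweep starts at $0<\lambda^*$, so $\lambda'\le\lambda^*$ and $\lambda''\le\lambda^*$. No member of $\cX$ is violated at $\lambda''$. Therefore $\lambda''=\lambda^*$, whatever indices were drawn, and the output is correct by Lemma~\ref{lem:reduction}.
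\end{proof}

If the sampling is omitted, the method becomes essentially the look-ahead method of~\cite{DKNV}. Since $b\ge0$, Lemma~\ref{lem:count} still improves on its known bound.

\begin{thm}\label{thm:det}
Lemma~\ref{lem:reduction} followed by $\Sweep(\cX;0)$ solves every instance deterministically, in strongly polynomial time, with $O(n\log n/\log\log n)$ calls. If $W=\max_sw(s)/\min_sw(s)$ is at most $2^{n^{1-\gamma}}$ for a fixed $\gamma\in(0,1)$, it makes $O(n)$ calls.
\end{thm}
\begin{proof}
Correctness and the size of the numbers are as in Theorem~\ref{thm:main}. To bound $\sigma$, put $B_j=b(s_1)+\dots+b(s_j)$ and $B_0=0$. If $B_{j-1}<b(X)\le B_j$, then $X$ contains some $s_i$ with $i\ge j$, and so $2b(X)>B_{j-1}+b(s_j)=B_j$. All positive denominators thus lie in $\bigcup_j(B_j/2,B_j]$, which gives $\sigma\le2n$. Lemma~\ref{lem:count} with $\rho=\sqrt{\log n}$ yields the first bound.

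Any two positive denominators are within a factor $nW$ of each other, so also $\sigma\le2+\log(nW)$. The choice $\rho=\max\{2,n^{\gamma/2}\}$ yields the second bound.
\end{proof}

The analysis of the sweeps used nothing about $\cX$ except the oracle. Starting from the ratio of an arbitrary member instead of $0$, we obtain the following.

\begin{cor}\label{cor:frac}
Let $\cX\subseteq2^S$ be a nonempty family given by a linear optimization oracle, and let $a,b\in\R^S$ with $b\ge0$ and $b(X)>0$ for all $X\in\cX$. Then $\max_{X\in\cX}a(X)/b(X)$ can be computed in strongly polynomial time with $O(n)$ expected calls, or deterministically with $O(n\log n/\log\log n)$ calls.
\end{cor}

\subsection{Multiple cost functions}
\label{sec:multi}

In this variant from~\cite{BMV}, one vector $p$ must be feasible for each of the cost functions $c^1,\dots,c^k$. We use the random-order technique of Chan~\cite{Chan}.

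\begin{cor}\label{cor:multi}
The problem with $k$ cost functions can be solved with $O(k+n\log(k+1))$ expected calls.
\end{cor}
\begin{proof}
Let $\delta^j\in[d_0,\infty]$ be the optimum value for $c^j$ alone. The vectors $p_\delta$ do not depend on the costs, so by Lemma~\ref{lem:special} it suffices to find $\max_j\delta^j$. Start with $\delta=d_0$ and scan the cost functions in uniformly random order. For each $c^j$, test $p_\delta$ with one call. If the test fails, replace $\delta$ by $\delta^j$ using Algorithm~\ref{alg:main}, and stop if $\delta^j=\infty$. The $i$th test can fail only if the $i$th optimum exceeds all earlier ones, which has probability at most $1/i$. So Algorithm~\ref{alg:main} is run at most $1+\ln k$ times in expectation, each time with fresh randomness.
\end{proof}

\section{Lower bound}
\label{sec:lower}

Throughout this section, $n$ is even and sufficiently large, $S=[n]$, and sets are identified with $0/1$ vectors. We take $F^*=\emptyset$, $w\equiv1$, no bounds, and $c=-a$ for a vector $a$ chosen below. By Lemma~\ref{lem:special}, the optimum value is the largest of $0$ and the means $a(F)/|F|$ of the nonempty members of $\cF$.

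The family will consist of $\Theta(n/\log n)$ random levels. Compared with its predecessor, each level has a slightly larger mean, a narrower range of cardinalities and a smaller density. A query close to a Newton query prefers the earlier level because of its wider range of cardinalities. A query far from every Newton query prefers it because of its greater density. As a result, each call uncovers at most one new level.

Section~\ref{sec:costs} chooses $a$ and proves a counting estimate. Section~\ref{sec:family} constructs and compares the levels, and Section~\ref{sec:calls} derives the bound. We count through maximum-entropy product distributions, following Barvinok and Hartigan~\cite{BH}; the link between entropy and random $0/1$ polytopes goes back to Dyer, F\"uredi and McDiarmid~\cite{DFM}. The smoothing in Lemma~\ref{lem:local} is in the style of Esseen~\cite{Esseen}, and uncovering an instance one level per call is a standard scheme in oracle complexity~\cite{NY}.

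\subsection{The cost function}
\label{sec:costs}

\begin{lemma}\label{lem:costs}
For every $\eta\in(0,1/10)$ there is $\gamma\in(0,1)$ such that the following holds for all large even $n$. Put
\[
\varepsilon=\gamma^2/100,\qquad M=\lfloor e^{\varepsilon n}\rfloor,\qquad B=[-3\eta,3\eta]\times[-\eta/M,\eta/M].
\]
There is $a\in\Z^n$, with $M\le a_s<2M$ and $a_{s+n/2}=-a_s$ for $s\le n/2$, such that
\begin{equation}\label{eq:minor}
\sum_{s=1}^n\big(1-\cos(\phi+\xi a_s)\big)\ge\gamma n\qquad\text{for all }(\phi,\xi)\in[-\pi,\pi]^2\setminus B .
\end{equation}
\end{lemma}
\begin{proof}
Choose $a_1,\dots,a_{n/2}$ independently and uniformly from $\{M,\dots,2M-1\}$. There is $\gamma_0\in(0,1)$, depending only on $\eta$, such that for all large $M$,
\[
|\Ex e^{\ii\xi a_s}|=\frac{|\sin(M\xi/2)|}{M|\sin(\xi/2)|}\le1-\gamma_0\qquad\text{whenever }\eta/M\le|\xi|\le\pi.
\]
Indeed, the quotient is at most $1/2$ if $M|\xi|\ge2\pi$, and otherwise it differs from $|\sin(M\xi/2)|/|M\xi/2|$ by $o(1)$ uniformly. Set $\gamma=\min\{\gamma_0/5,\,1-\cos\eta\}$.

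If $|\xi|\le\eta/M$ and $3\eta<|\phi|\le\pi$, then $\eta\le|\phi+\xi a_s|\le\pi+2\eta$ for all $s$, and~\eqref{eq:minor} follows.

For a fixed pair $(\phi,\xi)$ with $\eta/M\le|\xi|\le\pi$, the first $n/2$ terms of the sum have total expectation at least $\gamma_0n/2$. By Hoeffding's inequality, their total is below $\gamma_0n/4$ with probability at most $\exp(-\gamma_0^2n/16)$. Cover this region by $O(n^2M)$ grid points, with spacing at most $1/n$ in $\phi$ and $1/(nM)$ in $\xi$. As $\varepsilon<\gamma_0^2/16$, some choice of $a$ gives a total of at least $\gamma_0n/4$ at every grid point. Moving to a nearest grid point changes the total by at most $3$, and $\gamma_0n/4-3\ge\gamma n$.
\end{proof}

For integers $t$ and $y$, define
\[
P(t,y)=\{z\in[0,1]^n\mid\one\cdot z=t,\ a\cdot z=y\},\qquad\Phi(t,y)=P(t,y)\cap\{0,1\}^n .
\]
Let $H(z)=-\sum_s\big(z_s\ln z_s+(1-z_s)\ln(1-z_s)\big)$ be the entropy of $z\in[0,1]^n$. For $z\in(0,1)^n$, write
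\[
\theta_s=\ln\frac{z_s}{1-z_s},\qquad L(x)=\theta\cdot(x-z).
\]
The product distribution on $\{0,1\}^n$ with mean $z$ gives each point $x$ the probability
\begin{equation}\label{eq:mass}
\exp\big(L(x)-H(z)\big).
\end{equation}
Call $z\in(0,1)^n$ \emph{central} if $H(z)\ge(\ln2-2\varepsilon)n$, and call an index $s$ \emph{balanced} if $|\theta_s|\le1$. An unbalanced index contributes less than $\ln2-1/10$ to $H(z)$. Hence a central point has at most $20\varepsilon n$ unbalanced indices.

\begin{lemma}\label{lem:local}
There are absolute constants $\eta\in(0,1/10)$ and $C>0$ such that the following holds for large $n$, with $\varepsilon,M,a$ as in Lemma~\ref{lem:costs} and $E=C\ln n$. Let $z$ be central, and let $t,y$ be integers with $|t-\one\cdot z|\le1$ and $|y-a\cdot z|\le M$. Then
\begin{enumerate}[label=\textup{(\roman*)}]\itemsep0em
\item at most $e^{H(z)+E+1}/M$ points $x\in\Phi(t,y)$ satisfy $L(x)\ge-E-1$;
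\item at least $e^{H(z)-E}/(n^2M)$ points $x\in\Phi(t,y)$ satisfy $L(x)\ge-E$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $x$ have the product distribution with mean $z$, and write $\Phi=\Phi(t,y)$. By~\eqref{eq:mass}, it suffices to prove
\begin{equation}\label{eq:goal}
\Pr[x\in\Phi]\le\frac1M\qquad\text{and}\qquad\Pr[x\in\Phi,\ |L(x)|\le E]\ge\frac1{n^2M}.
\end{equation}
Put $R=2\eta^{-1}\ln n$ and $v_s=z_s(1-z_s)$. For $\zeta=(\phi,\xi,\omega)$ in $U=[-\pi,\pi]^2\times[-1,1]$, let $\psi_s=\phi+\xi a_s+\omega\theta_s/R$ and
\begin{align*}
\Psi(\zeta)&=\Ex\exp\big(\ii\phi(\one\cdot x-t)+\ii\xi(a\cdot x-y)+\ii\omega L(x)/R\big)\\
&=e^{\ii\phi(\one\cdot z-t)+\ii\xi(a\cdot z-y)}\prod_s\Ex e^{\ii\psi_s(x_s-z_s)} .
\end{align*}
We estimate $\Psi$ outside and inside the box $D=B\times[-1,1]$.

\medskip\noindent\emph{Outside $D$.} We have $|\Ex e^{\ii\psi_sx_s}|^2=1-2v_s(1-\cos\psi_s)$, so $|\Psi|\le\exp(-\sum_sv_s(1-\cos\psi_s))$. A balanced index has $v_s\ge1/6$ and $|\omega\theta_s/R|\le1/R$. By~\eqref{eq:minor}, the sum of $1-\cos\psi_s$ over the balanced indices is at least $\gamma n-40\varepsilon n-n/R\ge\gamma n/2$. Therefore
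\begin{equation}\label{eq:outside}
|\Psi|\le e^{-\gamma n/12}\le M^{-2}\qquad\text{on }U\setminus D.
\end{equation}
Fourier inversion now gives the first half of~\eqref{eq:goal}:
\[
\Pr[x\in\Phi]=\frac1{4\pi^2}\int_{[-\pi,\pi]^2}\Psi(\phi,\xi,0)\,d\phi\,d\xi\le\frac{12\eta^2}{4\pi^2M}+\frac1{M^2}\le\frac1M.
\]

\noindent\emph{Inside $D$.} If $|\theta_s|>2\ln n$, then $v_s\le e^{-|\theta_s|}$ and $|\psi_s|\le|\theta_s|$. The factor of $\Psi$ belonging to $s$ then differs from $1$ by at most $v_s\psi_s^2/2=O(n^{-2}\ln^2n)$. The product of all such factors is $1+o(1)$.

For the other indices, $|\psi_s|\le6\eta$. Since $\Ex|x_s-z_s|^3\le v_s$, Taylor's formula shows that the factor belonging to $s$ is $\exp(-v_s\psi_s^2/2+O(v_s|\psi_s|^3))$. The phase in front of the product has angle at most $4\eta$. Consider the positive semidefinite quadratic form
\[
Q(\zeta)=\frac12\sum_{s:\,|\theta_s|\le2\ln n}v_s\psi_s^2 .
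\]
We have shown that $\Psi=(1+O(\eta))\exp(-(1+O(\eta))Q)$ on $D$ for large $n$, where the errors are complex and the implied constants are absolute. For small $\eta$, it follows that $|\Psi-e^{-Q}|=O(\eta)(1+Q)e^{-Q/2}$. We now fix $\eta$ so small that
\begin{equation}\label{eq:inside}
|\Psi-e^{-Q}|\le\tfrac1{64}\,e^{-Q/4}\qquad\text{on }D.
\end{equation}
Let $I=\frac1{4\pi^2}\int_De^{-Q/4}\,d\zeta$. As $Q\le1$ on $n^{-1/2}D$, we have $I=\Omega(n^{-3/2}/M)$. In particular, $M^{-2}=o(I)$.

\medskip\noindent\emph{Smoothing.} The Fej\'er kernel
\[
K(h)=\int_{-1}^1(1-|\omega|)e^{\ii\omega h}\,d\omega=\Big(\frac{\sin(h/2)}{h/2}\Big)^2
\]
satisfies $0\le K(h)\le\min\{1,4/h^2\}$, and $K\ge1/2$ on $[-1,1]$. For real $h$, Fourier inversion gives
\[
A(h)\coloneqq\Ex\big[1_\Phi(x)\,K(L(x)/R-h)\big]=\frac1{4\pi^2}\int_U(1-|\omega|)e^{-\ii\omega h}\Psi(\zeta)\,d\zeta .
\]
By~\eqref{eq:outside} and~\eqref{eq:inside}, $A(h)\le\frac{65}{64}I+M^{-2}\le2I$. Hence
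\begin{equation}\label{eq:window}
\Pr[x\in\Phi,\ |L(x)/R-h|\le1]\le4I\qquad\text{for every }h.
\end{equation}
On the other hand, the substitution $\zeta\mapsto\zeta/2$ shows that
\[
\frac1{4\pi^2}\int_D(1-|\omega|)e^{-Q}\,d\zeta\ge\frac12\cdot\frac1{4\pi^2}\int_{D/2}e^{-Q}\,d\zeta=\frac I{16}.
\]
So $A(0)\ge I/16-I/64-M^{-2}\ge I/32$. By~\eqref{eq:window}, the outcomes with $|L(x)|>2049R$ contribute at most $2\sum_{j\ge2049}(4/j^2)\cdot4I\le I/64$ to $A(0)$. As $K\le1$, we conclude that
\[
\Pr[x\in\Phi,\ |L(x)|\le2049R]\ge\frac I{64}\ge\frac1{n^2M}.
\]
This is the second half of~\eqref{eq:goal}, with $C=4098/\eta$.
\end{proof}

From now on $\varepsilon$, $M$, $a$ and $E$ are fixed as in Lemma~\ref{lem:local}. We say that $q\in\R^n$ \emph{guesses $\lambda$ with precision $\Delta$} if there is a real $\kappa$ such that $|\kappa q_s-(a_s-\lambda)|\le\Delta$ for all but at most $20\varepsilon n$ indices $s$. A single vector cannot guess two distant values.

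\begin{lemma}\label{lem:guess}
Let $\lambda,\lambda',\Delta\in[0,M/2]$. If $q$ guesses both $\lambda$ and $\lambda'$ with precision $\Delta$, then $|\lambda-\lambda'|\le6\Delta$.
\end{lemma}
\begin{proof}
As $40\varepsilon n<n/2$, there is $s\le n/2$ such that neither $s$ nor $\bar s=s+n/2$ is exceptional for either guess. The guess of $\lambda$ gives $\kappa(q_s+q_{\bar s})=-2(\lambda+e_1)$ and $\kappa(q_s-q_{\bar s})=2(a_s+e_2)\ne0$, where $|e_1|,|e_2|\le\Delta$. The number $\hat\lambda=-a_s(q_s+q_{\bar s})/(q_s-q_{\bar s})$ therefore satisfies
\[
|\hat\lambda-\lambda|=\frac{|a_se_1-\lambda e_2|}{a_s+e_2}\le3\Delta .
\]
Since $\hat\lambda$ depends only on $q$ and $s$, the same argument gives $|\hat\lambda-\lambda'|\le3\Delta$.
\end{proof}

\subsection{The family of solutions}
\label{sec:family}

Put
\[
\Gamma=2E+10\ln n,\qquad N=\lfloor\varepsilon n/\Gamma\rfloor=\Theta(n/\log n),\qquad h_j=(\ln2-2\varepsilon)n+j\Gamma .
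\]
Draw $\nu_1,\dots,\nu_N$ independently and uniformly from $[n^3]$, and let $\lambda_j=\sum_{i\le j}\nu_i\,n^{5(N-i)}$. Then
\[
0<\lambda_1<\dots<\lambda_N\le n^{5N}\le e^{\varepsilon n/2}\le M/n .
\]
For $j\in[N]$, the \emph{level} $\cG_j$ is obtained by including each point of
\[
\bigcup_{t:\,|t-n/2|\le N-j}\Phi(t,t\lambda_j)
\]
with probability $Me^{-h_j}<1$, all choices being independent. Let $\cF=\{0\}\cup\cG_1\cup\dots\cup\cG_N$. Every member of $\cG_j$ has mean $\lambda_j$, so the optimum value is $\lambda_N$ whenever $\cG_N\ne\emptyset$.

If $|t-n/2|\le N$ and $0\le y\le M$, then the point $z=(t/n)\one+ya/\|a\|_2^2$ lies in $P(t,y)$, and all its coordinates are $1/2+o(1)$. Thus
\begin{equation}\label{eq:interior}
P(t,y)\text{ contains a point of }(0,1)^n\text{ of entropy }(\ln2-o(1))n .
\end{equation}
Apply Lemma~\ref{lem:local}(ii) to this point, with $t=n/2$ and $y=t\lambda_N$. As $h_N\le(\ln2-\varepsilon)n$, the expected size of $\cG_N$ is at least $e^{\varepsilon n-o(n)}$ for any values of the $\nu_i$. Consequently,
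\begin{equation}\label{eq:nonempty}
\Pr[\cG_N=\emptyset]\le e^{-n}.
\end{equation}

Call $q\in\R^n$ \emph{generic} if it takes distinct values on the finite set of all vertices of the polytopes $P(t,y)$ with $t,y\in\Z$. This set includes $\{0,1\}^n$. Generic vectors are dense. So for each $c'\in\R^n$ we may fix, independently of $\cF$, a generic $q$ so close to $-c'$ that $c'\cdot x<c'\cdot x'$ implies $q\cdot x>q\cdot x'$ on $\{0,1\}^n$. On the query $c'$, our oracle returns the member of $\cF$ that maximizes $q$. This member has minimum $c'$-cost, so the oracle is valid.

\begin{lemma}\label{lem:levels}
Let $2\le j\le N$, condition on $\nu_i$ and $\cG_i$ for all $i\le j-2$, and fix a generic $q$. With probability at least $1-2n^{-3}$, for every $x\in\cG_j$ there is $x'\in\cG_{j-1}$ with $q\cdot x'>q\cdot x$.
\end{lemma}
\begin{proof}
Let $\Delta=n^{5(N-j)+4}$, so that $n(\lambda_j-\lambda_{j-1})\le\Delta\le M/2$. The $n^3$ equally likely values of $\lambda_{j-1}$ are at least $n\Delta>6\Delta$ apart. By Lemma~\ref{lem:guess}, $q$ guesses $\lambda_{j-1}$ with precision $\Delta$ with probability at most $n^{-3}$.

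Fix a value of $\nu_{j-1}$ for which this does not happen, and any value of $\nu_j$. Fix also $t$ with $|t-n/2|\le N-j$, and put $y=t\lambda_j$. There are at most $n$ choices of $t$, so it suffices to show that the conclusion holds for all $x\in\cG_j\cap\Phi(t,y)$ with probability at least $1-n^{-4}$.

For $\tau\ge0$, let $z(\tau)$ maximize $H(z)+\tau\,q\cdot z$ over $P(t,y)$. By strict concavity and compactness, $z(\tau)$ is unique and continuous in $\tau$. It lies in $(0,1)^n$, because $P(t,y)$ meets the open cube by~\eqref{eq:interior} and the entropy has infinite inward slope at the boundary. Again by~\eqref{eq:interior}, $H(z(0))>(\ln2-\varepsilon)n\ge h_j$. As $\tau\to\infty$, the point $z(\tau)$ tends to the unique maximizer of $q$ over $P(t,y)$. That maximizer is a vertex, so it has at most two fractional coordinates and entropy at most $2\ln2$. Hence there is $\tau>0$ for which $z=z(\tau)$ satisfies
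\[
H(z)=h_j-\Gamma/2=h_{j-1}+\Gamma/2 .
\]
This point is central; let $\theta$ and $L$ be associated with it. Since $\nabla H(z)=-\theta$, optimality implies that $\tau q-\theta$ lies in the span of $a$ and $\one$. So there are reals $\alpha,\alpha'$ with
\begin{equation}\label{eq:lagrange}
\tau q=\theta+\alpha(a-\lambda_{j-1}\one)+\alpha'\one .
\end{equation}
We claim that
\begin{equation}\label{eq:alpha}
\alpha t(\lambda_j-\lambda_{j-1})\le1+|\alpha'| .
\end{equation}
Otherwise $\alpha>0$ and $1+|\alpha'|<\alpha\Delta$. Every balanced index then satisfies
\[
|(\tau/\alpha)q_s-(a_s-\lambda_{j-1})|=|\theta_s+\alpha'|/\alpha<\Delta .
\]
So $q$ guesses $\lambda_{j-1}$ with precision $\Delta$, which we have excluded.

Let $t'=t+1$ if $\alpha'\ge0$ and $t'=t-1$ otherwise, and put $y'=t'\lambda_{j-1}$. Then $\Phi(t',y')$ is one of the sets from which $\cG_{j-1}$ is sampled. For $x\in\Phi(t,y)$ and $x'\in\Phi(t',y')$, we get from~\eqref{eq:lagrange} and~\eqref{eq:alpha} that
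\begin{equation}\label{eq:compare}
\tau\,q\cdot(x'-x)=L(x')-L(x)+|\alpha'|-\alpha t(\lambda_j-\lambda_{j-1})\ge L(x')-L(x)-1 .
\end{equation}

As $y,y'\in[0,M]$, Lemma~\ref{lem:local} applies to $z$ with both $(t,y)$ and $(t',y')$. By part~(i), the expected number of points $x\in\cG_j\cap\Phi(t,y)$ with $L(x)\ge-E-1$ is at most $e^{E+1-\Gamma/2}=e\,n^{-5}$. By part~(ii), the expected number of points $x'\in\cG_{j-1}\cap\Phi(t',y')$ with $L(x')\ge-E$ is at least $e^{\Gamma/2-E}/n^2=n^3$, and these points are sampled independently. So, except with probability at most $e\,n^{-5}+e^{-n^3}\le n^{-4}$, there is no point of the first kind and there is a point $x'$ of the second. By~\eqref{eq:compare}, this $x'$ satisfies $q\cdot x'>q\cdot x$ for every $x\in\cG_j\cap\Phi(t,y)$.
\end{proof}

\subsection{Number of oracle calls}
\label{sec:calls}

\begin{thm}\label{thm:lower}
Every randomized algorithm that solves each instance with probability at least $2/3$ makes $\Omega(n/\log n)$ calls in expectation on some instance with $n$ elements. This holds regardless of its running time, and even for $w\equiv1$, $\ell\equiv-\infty$, $u\equiv+\infty$ and integer costs of $O(n)$ bits.
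\end{thm}
\begin{proof}
We may assume that $n$ is even, since an element belonging to no solution can be added. We show that a deterministic algorithm making fewer than $N$ calls solves the random instance of Section~\ref{sec:family} with probability $O(1/n)$. We may assume that it makes exactly $N-1$ calls and returns a vector on every sequence of answers, consistent or not.

Consider a \emph{truncated run}, in which the $i$th call is answered with the best member of $\{0\}\cup\cG_1\cup\dots\cup\cG_i$ instead of the best member of $\cF$. The generic vector $q^i$ belonging to the $i$th call of this run is determined by $\cG_1,\dots,\cG_{i-1}$. Hence Lemma~\ref{lem:levels} applies to $q^i$ for every $j>i$. With probability at least $1-N^2n^{-3}\ge1-1/n$, its conclusion holds for all pairs $i<j$. In that event, the maximizer of $q^i$ over $\cF$ lies in no level $\cG_j$ with $j>i$. By induction on $i$, the true run then coincides with the truncated one.

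The output of the truncated run is determined by $\cG_1,\dots,\cG_{N-1}$. Given these levels and $\nu_1,\dots,\nu_{N-1}$, the number $\lambda_N$ is uniform on $n^3$ values. So the norm of this output equals $\lambda_N$ with probability at most $n^{-3}$. Together with~\eqref{eq:nonempty}, this bounds the success probability of the true run by $1/n+n^{-3}+e^{-n}$.

By averaging over the random choices, the same bound holds for randomized algorithms making fewer than $N$ calls. Now suppose that an algorithm as in the theorem makes at most $N/3$ calls in expectation on each of our instances, and stop it just before its $N$th call. By Markov's inequality it still succeeds with probability at least $1/3$, a contradiction for large $n$.
\end{proof}

\section{Conclusions}
\label{sec:conc}

The randomized oracle complexity of inverse optimization under the weighted $\ell_\infty$-norm lies between $\Omega(n/\log n)$ and $O(n)$, and the upper bound is attained in strongly polynomial time. Since the lower bound already holds for unit weights and no bounds, weights and bounds together raise the worst-case number of calls by at most a logarithmic factor.

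Three questions remain. The first is to close this logarithmic gap. The second is whether a deterministic polynomial-time algorithm can achieve $O(n)$ calls for all weights; Theorem~\ref{thm:det} does so only when their ratio is at most $2^{n^{1-\gamma}}$. The third is whether Corollary~\ref{cor:frac} extends to denominators with coefficients of both signs, which are covered by~\cite{DKNV} but for which the estimate~\eqref{eq:class} fails.

\end{document}
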